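# A Short Proof of the Two-Period Ramping Convex Hull

Claude

*Autonomous unpublished manuscript*

**Abstract**

Damcı-Kurt, Küçükyavuz, Rajan and Atamtürk showed that nine inequalities describe the two-period ramp-up polytope. We give a short, self-contained proof under their assumptions: the start-up limit lies between the nonnegative minimum and maximum production levels, and the ramping limit is positive and at most the difference of these levels. The relaxed binary variables range over a tetrahedron. When they are fixed, the production levels range over a pentagon whose corners depend linearly on them, and the theorem follows. With a hexagon in place of the pentagon, the argument also gives the two-period hull when ramp-down and shut-down limits satisfying the same assumptions are added.

**Keywords:** Ramping, unit commitment, convex hull, polytope

## 1 Introduction

This paper concerns a single generator that is operated over two consecutive periods, which we number 1 and 2. While the generator is on, its output lies between $\ell$ and $u$. Its output may rise by at most $\delta$ between two operating periods, and may not exceed $\bar u$ in a period in which it starts.

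For $j=1,2$, the variable $p_j$ is the output in period $j$, and the binary variable $x_j$ indicates that the generator is on. The binary variable $s$ indicates a start in period 2. The feasible set $\mathcal U^2$ consists of the points $(p_1,p_2,x_1,x_2,s)\in\mathbb R^2_+\times\{0,1\}^3$ that satisfy

$$x_2-x_1\le s,\qquad s\le x_2,\qquad s\le 1-x_1, \tag{1a}$$

$$\ell x_j\le p_j\le ux_j,\qquad j=1,2, \tag{1b}$$

$$p_2-p_1\le \bar u s+\delta x_1. \tag{1c}$$

Up to the names of the periods, this is the set $\mathcal U_t^2$ of Damcı-Kurt et al. (2016). Its convex hull is the *two-period ramp-up polytope*. We adopt their assumptions, and write out their implicit convention that $\ell\ge0$:

(A1) $0\le \ell\le\bar u\le u$,

(A2) $0<\delta\le u-\ell$.

No relation between $\bar u$ and $\ell+\delta$ is required.

### 1.1 Motivation

A linear description of $conv(\mathcal U^2)$ can be imposed on every pair of consecutive periods of a unit commitment model. Damcı-Kurt et al. (2016, Theorem 1) found such a description. Their proof shows that every extreme point of the proposed system is integral in the binary variables. It reduces the 126 choices of five tight inequalities to 70, and works through these in five cases with further subcases.

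Several later papers treat ramping in both directions. Pan and Guan (2016, Theorem 1) state the two-period hull for equal limits in the two directions. For the proof they refer to their three-period argument, which fixes the relaxed binary variables and constructs a convex combination on each face of the resulting section in turn. Tian et al. (2026) obtain the two-period hull without start-up variables by a decomposition in five cases. Knueven et al. (2018) give a perfect extended formulation for any number of periods. Elgersma et al. (2026, Theorem III.5) give the two-period hull with start-up and shut-down variables, in a model where the start-up limit is taken to be at most $\ell+\delta$. We have not seen the proof of this last theorem, so we make no direct comparison with it.

Our proof also fixes the relaxed binary variables, and it uses the same kind of state weights as Pan and Guan. The simplification is that all sections have one list of five corners, each a linear function of the fixed variables. This removes the need to examine bases or faces, to introduce copies of the variables, or to eliminate variables. Boundary cases such as $\bar u=\ell$ and $\delta=u-\ell$ need no separate treatment.

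The underlying principle is not new. Conditions under which polyhedra with a common constraint matrix can be convexified by averaging their right-hand sides go back to Balas (1988), Jeroslow (1988) and Blair (1990); see Vielma (2019, Section 5.1). Versions in which the sections are intervals or boxes are used for unit commitment by Gentile et al. (2017) and Elgersma et al. (2026, Lemma III.1). Measuring output above the minimum level is also standard (Morales-España et al., 2013). Our contribution is the pentagon description and the resulting proof, which invokes none of these results.

Section 2.1 states the inequalities and identifies their binary solutions. Section 2.2 proves the theorem. Section 2.3, which is not needed for the theorem, treats ramping down.

## 2 Two-Period Ramping Polytope

### 2.1 Inequalities for Two-Period Ramp-Up Polytope

Let $P$ be the set of points $(p_1,p_2,x_1,x_2,s)\in\mathbb R^5$ that satisfy

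$$s\ge 0,\qquad x_2-x_1\le s,\qquad s\le x_2,\qquad s\le 1-x_1, \tag{2a}$$

$$\ell x_1\le p_1\le ux_1, \tag{2b}$$

$$\ell x_2\le p_2\le ux_2-(u-\bar u)s, \tag{2c}$$

$$p_2-p_1\le(\ell+\delta)x_2+(\bar u-\ell-\delta)s-\ell x_1. \tag{2d}$$

These are the nine inequalities (5a)–(5i) of Damcı-Kurt et al. Write $v=(x_1,x_2,s)$, and let $T\subset\mathbb R^3$ be the set defined by (2a). The binary solutions of (1a), which are also those of (2a), are the four *states* in Table 1.

**Table 1:** The four states.

| State $(x_1,x_2,s)$ | Weight | Feasible production levels |
|---|---|---|
| $(0,0,0)$ | $1-x_1-s$ | $p_1=p_2=0$ |
| $(0,1,1)$ | $s$ | $p_1=0,\quad \ell\le p_2\le\bar u$ |
| $(1,0,0)$ | $x_1-x_2+s$ | $\ell\le p_1\le u,\quad p_2=0$ |
| $(1,1,0)$ | $x_2-s$ | $\ell\le p_1,p_2\le u,\quad p_2-p_1\le\delta$ |

**Proposition 1.** *Under* (A1)–(A2), *the set $T$ is the convex hull of the four states, and $\mathcal U^2$ is the set of points of $P$ at which $v$ is a state.*

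*Proof.* For any $v\in\mathbb R^3$, the four weights in Table 1 sum to one, and the combination of the states with these weights equals $v$. Inequalities (2a) say exactly that the weights are nonnegative. This proves the first claim. For the second, substitute each state into (1b)–(1c) and into (2b)–(2d). Both systems reduce to the last column of the table, which implies $p\ge0$. □

### 2.2 Convex Hull for Two-Period Ramp-Up Polytope

**Theorem 1** (Damcı-Kurt et al., 2016)**.** *Under* (A1)–(A2), $conv(\mathcal U^2)=P$.

*Proof.* By Proposition 1, $conv(\mathcal U^2)\subseteq P$. For the converse, fix $v\in T$. Put $q_j=p_j-\ell x_j$ and $y=x_2-s$, and define the linear functions of $v$

$$A=(u-\ell)x_1,\qquad B=(u-\ell)y+(\bar u-\ell)s,\qquad D=\delta y+(\bar u-\ell)s.$$

Inequalities (2b)–(2d) become

$$0\le q_1\le A,\qquad 0\le q_2\le\min\{q_1+D,\;B\}. \tag{3}$$

By (2a), we have $s\ge0$ and $0\le y\le x_1$. Since $B-D=(u-\ell-\delta)y$, assumptions (A1)–(A2) give

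$$D\ge 0,\qquad 0\le B-D\le A.$$

Thus (3) is the region between the $q_1$-axis and the broken line through $(0,D)$, $(B-D,B)$ and $(A,B)$; see Figure 1. It is therefore the convex hull of the five corners

$$(0,0),\quad (A,0),\quad (A,B),\quad (B-D,B),\quad (0,D), \tag{4}$$

whether or not some of them coincide.

Let $f_1(v),\dots,f_5(v)$ be the points $(q_1+\ell x_1,\;q_2+\ell x_2,\;v)$ of $P$ given by these corners. Each map $f_i:T\to P$ is linear, and by Proposition 1 it sends the four states into $\mathcal U^2$. As $T$ is the convex hull of the states, $f_i(T)\subseteq conv(\mathcal U^2)$. Every point $(p,v)\in P$ is a convex combination of $f_1(v),\dots,f_5(v)$, and so it lies in $conv(\mathcal U^2)$. □

```
        (B-D,B) +-------------+ (A,B)
               /              |
              /               |
      (0,D)  +                |
             |                |
             |                |
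      (0,0)  +----------------+ (A,0)
```

**Figure 1:** The section of $P$ over $v\in T$, in the coordinates $(q_1,q_2)$. The ramping inequality cuts one corner off the rectangle given by the production limits.

### 2.3 Convex Hulls with Ramp-Down Constraints

The two-period ramp-down set is obtained from $\mathcal U^2$ by exchanging the periods and reading $s$ as a shut-down variable. The same exchange in (2a)–(2d) therefore describes its convex hull.

We can also impose both directions at once. Let $z=x_1-x_2+s$ be the shut-down indicator. Let $\bar u'$ be a shut-down limit and $\delta'$ a ramp-down limit, and let $\mathcal R^2$ be the set of points of $\mathcal U^2$ that satisfy

$$p_1-p_2\le\bar u'z+\delta'x_2. \tag{5}$$

The following description is the one stated by Pan and Guan (2016) when $\bar u'=\bar u$ and $\delta'=\delta$; see also Elgersma et al. (2026).

**Proposition 2.** *Suppose that* (A1)–(A2) *hold, $\ell\le\bar u'\le u$ and $0<\delta'\le u-\ell$. Then $conv(\mathcal R^2)$ is the set of points of $P$ that satisfy*

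$$p_1\le ux_1-(u-\bar u')z,\qquad p_1-p_2\le(\ell+\delta')x_1+(\bar u'-\ell-\delta')z-\ell x_2. \tag{6}$$

*Proof.* Systems (5) and (6) have the same effect on Table 1. They add nothing to the first two rows, add $p_1\le\bar u'$ to the third, and add $p_1-p_2\le\delta'$ to the fourth. Hence $\mathcal R^2$ is the set of points of $P$ that satisfy (6) and at which $v$ is a state.

Fix $v\in T$ and keep the notation of the proof of Theorem 1. Since $x_1=y+z$, inequalities (6) read $q_1\le A'$ and $q_1-q_2\le D'$, where

$$A'=(u-\ell)y+(\bar u'-\ell)z,\qquad D'=\delta'y+(\bar u'-\ell)z.$$

From $y,z,s\ge0$ we obtain

$$A'\le A,\qquad D,D'\ge0,\qquad 0\le B-D\le A',\qquad 0\le A'-D'\le B.$$

The section over $v$ is thus the rectangle $[0,A']\times[0,B]$ with two opposite corners cut off by the parallel lines $q_2=q_1+D$ and $q_2=q_1-D'$. It is the convex hull of

$$(0,0),\quad (D',0),\quad (A',A'-D'),\quad (A',B),\quad (B-D,B),\quad (0,D).$$

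These six points are linear in $v$, so the last paragraph of the proof of Theorem 1 applies with six maps in place of five. □

## 3 Conclusion

Under (A1)–(A2), the polytope $P$ is the convex hull of five linear images of the tetrahedron of states, one for each corner of a pentagon. This proves the theorem of Damcı-Kurt et al. without enumerating tight constraints. The argument needs a single list of corners that is valid for every section. We have established this for two periods only, and make no claim about longer horizons.
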